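# The Range of Weak Sizing on Convex Functions: From BFGS to Dennis-Wolkowicz

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dennis-Wolkowicz update first modifies the inverse Hessian approximation $H$ so that $a=y^THy$ becomes $b=y^Ts$, and then applies the BFGS formula. We ask what happens when $a$ is changed to $a^{1-p}b^p$ instead. We prove that the method, with arbitrary Wolfe steps, gives $\liminf\|g_k\|=0$ on all convex functions that are bounded below and have bounded Hessian if and only if $0\le p\le1$. The BFGS and Dennis-Wolkowicz updates are thus the two ends of the admissible range. For every other $p$ and all Wolfe constants, we construct a smooth convex function of two variables, with unbounded level sets, on which a sequence of strong Wolfe steps fails. For general targets $b\,w(a/b)$ satisfying growth and monotonicity conditions, we locate each boundary by a sharp integral test. On uniformly convex functions of two variables, every $p$ gives convergence.

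**Keywords:** unconstrained optimization, Dennis-Wolkowicz method, weak sizing, Wolfe line search, global convergence

## 1. Introduction

A quasi-Newton method for the problem

$$\min_{x\in R^n}f(x)$$

takes steps $s_k=x_{k+1}-x_k=-\lambda_kH_kg_k$, where $g_k=\nabla f(x_k)$, $\lambda_k>0$, and $H_k=B_k^{-1}$ is positive definite. Write

$$y_k=g_{k+1}-g_k,\quad a_k=y_k^TH_ky_k,\quad b_k=y_k^Ts_k,\quad h_k=s_k^TB_ks_k.$$

The Broyden family consists of the updates

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{h_k}+\frac{y_ky_k^T}{b_k}+(1-\phi_k)h_kv_kv_k^T,\qquad v_k=\frac{y_k}{b_k}-\frac{B_ks_k}{h_k}.\tag{1}$$

The choice $\phi_k=1$ gives BFGS and $\phi_k=0$ gives DFP.

Powell [10] proved that BFGS with the Wolfe line search is globally convergent on convex functions. Byrd, Nocedal and Yuan [3] extended this to $\phi_k\in[\delta,1]$ with $\delta>0$, and Byrd, Liu and Nocedal [1] studied parameters beyond BFGS. Recently, Liu, Wang, Wen, Yuan and Zhang [8] showed that DFP can fail, even on uniformly convex functions of two variables.

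The update of Dennis and Wolkowicz [4], called the DW update, is covered by none of these results. Its parameter can exceed one and can be arbitrarily close to zero. Nevertheless, the DW method converges on uniformly convex functions (Han and Liu [7]) and on convex functions (Liu and Han [9]). It also performed better than BFGS in the experiments of [4, 9], and Liu and Han attribute part of this advantage to the wide range of its parameter. This suggests asking whether one can go further in the same direction.

The weak sizing idea of [4] gives the question a precise form. Let $t_k=a_k/b_k$, and let $w:(0,\infty)\to[0,\infty)$ be a function, which we call a *sizing rule*. Add to $H_k$ the multiple of $H_ky_ky_k^TH_k$ that changes $a_k$ into $b_kw(t_k)$, and then apply the BFGS formula. The result is

$$H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{a_k}+\frac{s_ks_k^T}{b_k}+w(t_k)\,b_ku_ku_k^T,\qquad u_k=\frac{s_k}{b_k}-\frac{H_ky_k}{a_k}.\tag{2}$$

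The rules $w(t)=t$, $w(t)=1$ and $w(t)=0$ give BFGS, DW and DFP. The target $a_k^{1-p}b_k^p$ corresponds to

$$w(t)=t^{1-p}.\tag{3}$$

Thus $0<p<1$ damps the DW correction, $p>1$ over-relaxes it, and $p<0$ reverses it.

We show that the convergence theorem of [9] holds for (3) exactly when $0\le p\le1$ (Theorem 4). There is only a logarithmic margin beyond DW. Under the growth and monotonicity conditions of Theorem 5, the boundary on that side is

$$\int_1^\infty\frac{\sqrt{w(t)}}{t}\,dt=\infty .$$

For example, $w(t)=[\ln(2+t)]^{-r}$ with $r\ge0$ gives a convergent method exactly when $r\le2$. Our counterexamples have unbounded level sets, as the hypotheses of [9] allow. They cannot be replaced by uniformly convex examples in the plane (Theorem 2), so the example of [8] does not carry over to these rules.

The convergence proof uses the trace and determinant, as in [2, 3, 9, 10], but combines them with a weight that depends on the size of the trace. The counterexamples borrow from [8] the idea of perturbing the gradient at one iterate and undoing the perturbation at the next. The new ingredient is a run of inexpensive steps that prepares a prescribed value of $t_k$.

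## 2. Preliminaries

We work with the same class of functions as [9].

**Assumption H.** The function $f$ is convex, bounded below and of class $C^2$, and $\|\nabla^2f(x)\|\le M$ whenever $f(x)\le f(x_1)$.

Let $\delta_k=-g_k^Ts_k$ and $0<c_1\le c_2<1$. The Wolfe conditions are

$$f(x_{k+1})\le f(x_k)-c_1\delta_k,\qquad g_{k+1}^Ts_k\ge-c_2\delta_k.\tag{4}$$

The strong Wolfe conditions also require $g_{k+1}^Ts_k\le c_2\delta_k$. We consider only runs in which no $g_k$ vanishes.

We call a rule $w$ *admissible* if $\liminf\|g_k\|=0$ for every run of (2) and (4) under Assumption H, whatever $n$, $c_1$, $c_2$, $x_1$ and $H_1$ may be.

We say that $w$ *fails* if the following holds for every $n\ge2$ and all $c_1,c_2$. There is a convex $C^\infty$ function that attains its minimum and has globally bounded Hessian, and a run on it with $H_1=I$ and strong Wolfe steps, such that $\inf_k\|g_k\|>0$.

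The method is invariant under linear changes of variables, so in the convergence proofs we take $M=1$. The letter $C$ denotes positive constants that may change from line to line. Within a single step we drop the index $k$ and write $+$ for $k+1$.

**Lemma 1** (*see* Powell [10])**.** *Under Assumption H and (4),*

$$\|y_k\|^2\le Mb_k,\qquad b_k\ge(1-c_2)\delta_k,\qquad\sum_k\delta_k<\infty.$$

We use the abbreviations

$$\ell=\frac hb,\qquad\nu=t\ell,\qquad\tau=\frac{w(t)}t,\qquad\chi=w(t)\ell=\tau\nu.$$

The Cauchy-Schwarz inequality gives $\nu\ge1$. Hence $1/t\le\ell$ and $\tau\le\chi$.

**Lemma 2.** *If $b>0$, the update (2) is positive definite and has the form (1), with*

$$1-\phi=\frac{1-\tau}{1+\tau(\nu-1)}\le\frac1{1+\chi},\qquad\frac{\det B_+}{\det B}=\frac t{1+\tau(\nu-1)}.\tag{5}$$

**Proof:** Let $\bar B$ be the BFGS update of $B$. Then $H_+=\bar B^{-1}+(\tau-1)a\,uu^T$, and direct calculation gives

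$$\bar Bu=-v/t,\qquad a\,u^T\bar Bu=1-1/\nu,\qquad\det\bar B=\det B/\ell.$$

The two equalities in (5) follow from the Sherman-Morrison formula and its determinant counterpart. A symmetric rank-one modification of a positive definite matrix is positive definite if its determinant is positive. Finally, $1-\phi\le0$ if $\tau\ge1$, while $1-\phi=(1-\tau)/(1-\tau+\chi)\le1/(1+\chi)$ if $\tau<1$. □

Define

$$T=\operatorname{Tr}(B),\qquad D=\ln\det B,\qquad Q=\frac{\|Bs\|^2}h,\qquad e=\frac{\delta}{\sqrt b\,\|g\|}.$$

Since $Bs=-\lambda g$ and $h=\lambda\delta$, we have $\ell=e^2Q$. Also $Q\le T$.

**Lemma 3.** *If $M=1$ and $e\le1$, then*

$$T_+-T\le1+Q\,\frac{3e-\chi}{1+\chi},\qquad D_+-D\ge\ln\frac t{1+\chi}.\tag{6}$$

**Proof:** By Lemma 1, $\sqrt h\,\|v\|\le\sqrt\ell+\sqrt Q=(1+e)\sqrt Q$. Taking traces in (1) and using (5), we get

$$T_+-T\le1-Q+\frac{(1+e)^2Q}{1+\chi}.$$

Now use $(1+e)^2\le1+3e$. The second inequality follows from (5). □

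## 3. Estimates under an assumption

In this section Assumption H holds with $M=1$, and we suppose that

$$\|g_k\|\ge\epsilon>0\quad\text{for all }k.\tag{7}$$

Lemma 1 then gives $e_k^2\le\delta_k/[(1-c_2)\epsilon^2]$, so

$$\sum_ke_k^2<\infty.\tag{8}$$

We impose the following conditions on the sizing rule.

**Assumption W.** There are constants $c_3\ge1$ and $q\ge0$ such that

$$w(t)\le c_3(t+t^{-q})\quad(t>0),\qquad c_3w(t)\ge t^{4/3}\quad(0<t\le16).\tag{9}$$

Moreover, there is a nonincreasing positive sequence $\sigma_j$, $j\ge j_0\ge1$, with $2^j\sigma_j^2\le1$ and $\sum_j2^j\sigma_j^2=\infty$, such that

$$c_3w(t)\ge2^j\sigma_j^2\,t\qquad\text{for }2^{-j}\le t\le16,\tag{10}$$

$$c_3w(t)\ln t\ge\sigma_j\qquad\text{for }16\le t\le\exp(4^j\sigma_j^3).\tag{11}$$

Since $1/t\le\ell$, condition (9) implies

$$\tau\le c_3(1+\ell^{q+1}).\tag{12}$$

**Lemma 4.** *Under (7) and Assumption W, the sequence $T_k$ is unbounded.*

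**Proof:** If it were bounded, then $\ell_k=e_k^2Q_k\to0$. By (5) and (12),

$$\frac{\det B_{k+1}}{\det B_k}\ge\frac1{\ell_k(1+\tau_k)}\to\infty.$$

This contradicts $\det B_k\le T_k^n$. □

The next lemma shows that an increase of the trace must be accompanied by an increase of the determinant, up to a summable error.

**Lemma 5.** *Under Assumption W there are positive constants $c_4,c_5$ such that, whenever $j\ge j_0$, $e_k\le1/6$ and $T_k\le2^j$,*

$$\sigma_j^2(T_{k+1}-T_k)\le c_4\sigma_j(D_{k+1}-D_k)+c_5e_k^2.\tag{13}$$

**Proof:** Write $\sigma=\sigma_j\le1$ and put $c_4=2(1+18c_3)$. We show in three cases that any sufficiently large $c_5$ works.

Case (1) $\chi\ge6e$.

Let $Z^2=\ell\chi/(1+\chi)$ with $Z>0$. By (6), $T_+-T\le1-Z^2/(2e^2)$. The arithmetic-geometric mean inequality gives

$$c_5e^2-\sigma^2(T_+-T)\ge\sigma\big(\sqrt{2c_5}\,Z-1\big).$$

It therefore suffices to prove $1-(D_+-D)\le CZ$.

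If $\chi>1$, then $Z^2\ge\ell/2$. By (6) and (12),

$$1-(D_+-D)\le1+\ln(2\tau\ell)\le1+\ln\big[2c_3\ell(1+\ell^{q+1})\big]\le C\sqrt\ell.$$

If $\chi\le1$, then $1-(D_+-D)\le1+\ln(2/t)$, which is negative for $t\ge16$. For $t<16$ it is at most $Ct^{-1/3}$, while

$$Z^2\ge\frac{w(t)\ell^2}2\ge\frac{w(t)}{2t^2}\ge\frac{t^{-2/3}}{2c_3}.$$

In the remaining cases $\chi<6e\le1$, and (6) gives

$$T_+-T\le1+3eQ,\qquad D_+-D\ge\ln(t/2).$$

Case (2) $\chi<6e$ and $t\ge16$.

Put $L=\ln t$, so that $D_+-D\ge L/2$. From $w(t)e^2Q=\chi<6e$ we get $w(t)eQ<6$. If $L\le4^j\sigma^3$, then (11) gives $\sigma eQ\le6c_3L$, and hence

$$\sigma^2(T_+-T)\le(1+18c_3)\sigma L.$$

If $L>4^j\sigma^3$, then $\sigma^2eQ\le e^2+4^j\sigma^4\le e^2+\sigma L$, and hence

$$\sigma^2(T_+-T)\le3e^2+4\sigma L.$$

Either bound implies (13).

Case (3) $\chi<6e$ and $t<16$.

Here $1/t\le\ell\le2^je^2$, so $t\ge2^{-j}$. Also $\tau\le\chi<6e$. Condition (10) gives $2^j\sigma^2\le6c_3e$, and so

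$$3\sigma^2eQ\le18c_3e^2.$$

Condition (9) gives $t^{1/3}\le6c_3e$, whence $2^{-j}\le te^2\le Ce^5$. Therefore

$$\sigma^2-c_4\sigma(D_+-D)\le c_4(j+2)2^{-j/2}\le C2^{-2j/5}\le Ce^2.$$

Adding the last two displays proves (13). □

## 4. Convergence analysis

**Theorem 1.** *Every rule satisfying Assumption W is admissible.*

**Proof:** Otherwise (7) holds for some run. Choose $k_*$ such that $e_k\le1/6$ for $k\ge k_*$, and choose $J\ge\max\{j_0,3\}$ with $T_{k_*}\le2^{J-1}$. For $j\ge J$, let $k_j$ be the first index $k\ge k_*$ with $T_k>2^{j-1}$. It exists by Lemma 4.

For $k\ge k_*$, (6) gives $T_{k+1}\le1+\frac32T_k$. Consequently

$$T_{k_j}\le\tfrac34\,2^j+1\le2^j,\qquad T_{k_{j+1}}-T_{k_j}\ge2^{j-3}.$$

In particular, $U_j=nj-D_{k_j}\ge0$. Lemma 5 applies for $k_j\le k<k_{j+1}$. Summing over these indices and using $\sigma_{j+1}\le\sigma_j$, we obtain

$$2^{j-3}\sigma_j^2\le c_4\big(n\sigma_j+\sigma_jU_j-\sigma_{j+1}U_{j+1}\big)+c_5\sum_{k_j\le k<k_{j+1}}e_k^2.$$

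Now sum over $j$. The terms containing $U_j$ telescope, $\sigma_j\le2^{-j/2}$, and (8) holds. Hence $\sum2^j\sigma_j^2<\infty$, contrary to Assumption W. □

For uniformly convex functions in the plane, the behavior of $w$ at zero and at infinity is irrelevant.

**Theorem 2.** *Let $n=2$. Suppose that Assumption H holds and that $\nabla^2f(x)\succeq mI$, $m>0$, whenever $f(x)\le f(x_1)$. If $w$ is bounded away from zero on each compact subset of $(0,\infty)$, then every run of (2) and (4) converges to the minimizer.*

**Proof:** By uniform convexity and the decrease of $f(x_k)$, it suffices to exclude (7). Suppose that (7) holds, with $M=1$. We have

$$\|y_k\|\le\|s_k\|,\qquad m\|s_k\|^2\le b_k\le\|s_k\|^2,\qquad\frac m2\|s_k\|^2\le\delta_k\le\frac{\|s_k\|^2}{1-c_2}.$$

Thus $s_k\to0$ and $y_k\to0$. Let $\hat s_k=s_k/\|s_k\|$. Both $\hat s_k^Tg_{k+1}$ and $\hat s_{k+1}^Tg_{k+1}$ tend to zero. Since $n=2$, it follows that $\hat s_{k+1}=\pm\hat s_k+o(1)$. For large $k$, therefore,

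$$|\hat s_k^Ty_{k+1}|\ge\frac m2\|s_{k+1}\|,\qquad|\hat s_{k+1}^Ty_k|\ge\frac m2\|s_k\|.\tag{14}$$

The secant equation gives

$$H_{k+1}=\frac{s_ks_k^T}{b_k}+\beta_kz_kz_k^T,$$

where $\beta_k>0$ and $z_k$ is a unit vector orthogonal to $y_k$. The first inequality in (14) now yields $t_{k+1}\ge m^2/4$.

Next, $H_{k+1}g_{k+1}$ is parallel to $s_{k+1}$, and

$$|y_k^TH_{k+1}g_{k+1}|=|s_k^Tg_{k+1}|\le C\|s_k\|^2.$$

The second inequality in (14) gives $H_{k+1}g_{k+1}\to0$, and hence $\beta_kz_k^Tg_{k+1}\to0$. Rotating both vectors through a right angle shows that

$$\frac{|z_k^Tg_{k+1}|}{\|g_{k+1}\|}=\frac{|y_k^T\hat s_k|}{\|y_k\|}+o(1)\ge m+o(1).$$

So $\beta_k\to0$, and $t_k\le\|H_k\|$ is bounded.

The ratios $t_k$ thus remain in a compact subset of $(0,\infty)$. It follows that $\chi_k\ge\tau_k$ is bounded away from zero and that $Q_k\ge1/(t_ke_k^2)\to\infty$. By (6), $T_{k+1}-T_k\to-\infty$, which is impossible. □

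## 5. Counterexamples

In this section $w\ge0$ is arbitrary, apart from one assumption.

**Assumption F.** For all large $j$ there are $A_j,\eta_j>0$, with $\sum\eta_j<\infty$ and $\eta_{j+1}\le2\eta_j$, such that

$$2^jA_j\eta_j^2\ge1,\qquad2^jw(A_j)\eta_j\le1,\qquad2^j\eta_j^3\ge\max\{1,\ln A_j\}^2.\tag{15}$$

We first prescribe steps and gradients in $R^2$, and then find a convex function that produces them. Superscripts in parentheses denote components.

Call a pair $(g,H)$ a *state* if $H$ is positive definite, $g^{(1)}>0$ and $(Hg)^{(2)}<0$. For a state, with $B=H^{-1}$, put

$$G=g^{(1)},\qquad\zeta=\frac{g^{(2)}}G,\qquad P=B_{11},\qquad\mu=\frac{G^2}P,\qquad R=\frac{[(Hg)^{(2)}]^2}{H_{22}}.$$

Completing the square shows that $\gamma:=g^THg=\mu+R$. The next lemma lets us prescribe the ratio $a/b$ of a step.

**Lemma 6.** *Given a state, choose $t>0$, $0<\rho<1$ and $G_+>\rho G$. Define*

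$$d=G_+-G,\qquad\kappa=1+\frac d{(1-\rho)G},\qquad\nu=1+\frac{\kappa^2\mu}R,\qquad\delta=\frac{(1-\rho)\nu\gamma}t.$$

*Let $s=-\delta Hg/\gamma$ and $S=s^{(2)}>0$. Let $g_+$ be the vector with first component $G_+$ and $g_+^Ts=-\rho\delta$. Then $b=(1-\rho)\delta$ and $a/b=t$. With*

$$V=P\,\frac{R+\kappa^2\mu}{(R+\mu)(1+\tau\kappa^2\mu/R)},\qquad\Lambda=\rho\delta+\frac{d\kappa G}V,$$

*the update (2) satisfies*

$$P_+=V+\frac{d^2}b,\qquad S^2=\frac{bV}{\det B_+},\qquad\zeta_+-\zeta=\frac\delta S\Big(\frac1G-\frac\rho{G_+}\Big)>0.\tag{16}$$

*If $\Lambda>0$, then $(g_+,H_+)$ is a state and*

$$R_+=\frac{V\Lambda^2}{P_+b}.\tag{17}$$

**Proof:** We have $g^Ts=-\delta$, $b=(1-\rho)\delta$, $h=\delta^2/\gamma$ and $v=y/b+g/\delta$. Thus $v^Ts=0$ and $v^{(1)}=\kappa G/\delta>0$. Put $\hat v=v/v^{(1)}$.

The symmetric matrix $B-gg^T/\gamma$ annihilates $s$. It therefore equals $U\hat v\hat v^T$, where $U=P-G^2/\gamma=PR/\gamma$. Since $g^TH\hat v=0$, this gives $\hat v^TH\hat v=1/U$. Hence

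$$\frac{ah}{b^2}-1=h\,v^THv=\frac{\kappa^2G^2}{\gamma U}=\nu-1.$$

So $\nu$ has its earlier meaning, $a/b=\nu b/h=t$, and $hvv^T=(\nu-1)U\hat v\hat v^T$. Equations (1) and (5) now give

$$B_+=\frac{yy^T}b+V\hat v\hat v^T.$$

The vector $z=(1,0)^T-ds/b$ satisfies $y^Tz=0$, $\hat v^Tz=1$ and $g_+^Tz=\kappa G$. Consequently

$$H_+=\frac{ss^T}b+\frac{zz^T}V.$$

From this we read off

$$\det H_+=\frac{S^2}{bV},\qquad(H_+)_{22}=\frac{S^2P_+}{bV},\qquad(H_+g_+)^{(2)}=-\frac{S\Lambda}b.$$

These identities prove (17) and the first two formulas in (16). The third follows by subtracting $g^Ts/G$ from $g_+^Ts/G_+$. □

Fix $c_1,c_2$, and put $\theta=(1-c_2)/2$.

**Lemma 7.** *Under Assumption F there is an infinite sequence of states, joined by steps as in Lemma 6, with the following properties.*

(a) *$0<\rho_k\le c_2$ and $\sum\delta_k<\infty$.*

(b) *$1\le G_k\le1+\theta/2$, $G_1=1$, and $(G_k-1)^2\le C\min\{\delta_{k-1},\delta_k\}$ for $k\ge2$.*

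(c) *$\zeta_k$ is strictly increasing and bounded, and $\sum(\zeta_{k+1}-\zeta_k)^2/\delta_k<\infty$.*

(d) *$|s_k^{(1)}|\le CS_k$ and $\sum S_k=\infty$.*

**Proof:** Put $t_*=c_2^2$ and $\tau_*=w(t_*)/t_*$. Call a step *plain* if $G=G_+=1$ and $t=t_*$. For such a step Lemma 6 gives

$$P-\frac{\tau_*}R\le P_+=\frac P{1+\tau_*\mu/R}\le P,\qquad R_+=\frac{\rho^2\gamma^2}{t_*R}.\tag{18}$$

Thus $P_+$ does not depend on $\rho$, and any $R_+\in(0,R]$ can be obtained with some $\rho\in(0,c_2]$. If $\mu\le R$, then $\delta\le4R/t_*$.

The sequence consists of cycles. A cycle of *level* $j$ starts from a state with

$$G=1,\qquad2^j\le P<2^{j+1},\qquad R\ge c_6\eta_j^2,\qquad\text{where }c_6=c_2^2/20.\tag{19}$$

We shall choose a large constant $K$, and then a large first level $J$. Until $K$ is fixed, the constants $C$ depend only on $c_2$ and $\tau_*$. The symbol $o(1)$ refers to $j\to\infty$ with $K$ fixed. The initial state

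$$g_1=\begin{pmatrix}1\\0\end{pmatrix},\qquad H_1=\begin{pmatrix}2^{-J}+\eta_J^2&-\eta_J^2\\-\eta_J^2&\eta_J^2\end{pmatrix}$$

satisfies (19) with $j=J$.

Within a cycle, write $A=A_j$, $\eta=\eta_j$, $L=\max\{1,\ln A\}$ and $\omega=2^jA\eta^2\ge1$. By (15), $2^{-j}\le\eta^3/L^2$. The cycle has three phases. In each formula, state variables refer to the step being described.

Phase (1). Take $N$ plain steps, where $N$ is the least integer with $t_*^N\max\{1,A\}\le1/2$. Then $N\le CL$. End the first $N-1$ steps with $R_+=r:=c_6\eta^2/L$, and the last with $R_+=\mu_+/\omega$.

By (18), the total decrease of $P$ is at most

$$\frac{N\tau_*}r\le\frac{CL^2}{\eta^2}\le C\eta\,2^j.$$

For large $J$ we therefore have $2^{-j-1}\le\mu\le2^{1-j}\le r$ throughout this phase. In particular, the last value of $R_+$ can be attained. The sum of the $\delta$'s in this phase is at most $C(R_{\rm start}+\eta^2)$, where $R_{\rm start}$ is the value of $R$ at the start of the cycle.

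Phase (2). Take one step with $t=A$, $\rho=c_2$ and $G_+=1+K\eta$.

Here $\mu/R=\omega$ and, for large $J$, $1+K\eta\le\kappa=1+o(1)\le2$. Thus $\omega\le\nu\le5\omega$ and $\mu\le\gamma\le2\mu$, which give

$$\tfrac12(1-c_2)\eta^2\le\delta\le20(1-c_2)\eta^2.$$

By (15), $\tau\kappa^2\omega\le4\cdot2^jw(A)\eta^2\le4\eta$. Since $\omega\ge1$, the quotient $(R+\kappa^2\mu)/(R+\mu)$ lies in $[\kappa,\kappa^2]$. Hence

$$[1+(K-5)\eta]P\le\frac{1+K\eta}{1+4\eta}P\le V\le\kappa^2P.$$

Moreover,

$$\frac{d^2}b\le CK^2,\qquad\frac{|d\kappa G|}V\le CK\eta^4.\tag{20}$$

It follows that $\Lambda=(1+o(1))c_2\delta>0$ and $V/P_+=1+o(1)$. By (17),

$$\tfrac14c_2^2\eta^2\le R_+\le21c_2^2\eta^2.$$

Phase (3). Take one step with $t=t_*$, $\rho=c_2$ and $G_+=1$.

Now $1/2\le\kappa\le1$ and $\mu/R\le C2^{-j}/\eta^2\le C\eta$. Therefore

$$\delta=(1+o(1))\frac{(1-c_2)R}{t_*},\qquad(1-C\eta)P\le V\le P.$$

The bounds (20) hold again. So $\Lambda>0$ and $R_+=(1+o(1))R$, which gives

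$$\tfrac15c_2^2\eta^2\le R_+\le C\eta^2.$$

Over the whole cycle, $P$ is multiplied by a factor that is $1+o(1)$ and is at least

$$(1-C\eta)^2[1+(K-5)\eta].$$

Choose $K$, and then $J$, so large that this factor lies in $[1+\eta,2)$. Since $\eta_{j+1}\le2\eta_j$, the final state satisfies (19) at level $j$ or $j+1$. The construction can thus be continued indefinitely.

There are at most $1+1/\eta_j$ cycles of level $j$. Charging each $R_{\rm start}$ after the first to the preceding cycle, we obtain

$$\sum_k\delta_k\le C\sum_{j\ge J}\eta_j^2(1+1/\eta_j)<\infty.$$

This proves (a). The only points with $G_k\ne1$ lie between Phases (2) and (3), and both adjacent steps have $\delta\ge\eta^2/C$. This proves (b), after increasing $J$ if necessary.

By (5), $\det B_+\le t\det B$. The determinant therefore decreases geometrically during Phase (1). By the choice of $N$, it is at most half its value at the start of the cycle after each of the other two phases. Hence $\sum\det B_k<\infty$. Since $V\ge1$ in every step, (16) gives

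$$(\zeta_{k+1}-\zeta_k)^2\le\frac{\delta_k^2}{S_k^2}\le\frac{\delta_k\det B_{k+1}}{1-c_2}.$$

This proves (c), the boundedness of $\zeta_k$ following from the Cauchy-Schwarz inequality. It also shows that $s_k^{(1)}/S_k=-\zeta_k-\delta_k/(G_kS_k)$ is bounded. Finally, in Phase (2) we have $bV\ge2^j\eta^2/C\ge1/C$. Thus $S_k\to\infty$ along these steps, and (d) follows. □

We also need an interpolation lemma. Its $C^{1,1}$ part is the convex interpolation argument of Taylor, Hendrickx and Glineur [11], and the smoothing follows Greene and Wu [6].

**Lemma 8.** *Let $x_k,g_k\in R^2$ and $f_k\in R$, with $g_k$ bounded. Suppose that two independent linear forms $l_1,l_2$ tend to $+\infty$ along $x_k$. Put $E_{ij}=f_i-f_j-g_j^T(x_i-x_j)$. Assume that there are $c>0$ and $m_k\in(0,1]$ such that, for $i\ne j$,*

$$E_{ij}\ge c\|g_i-g_j\|^2,\qquad E_{ij}\ge m_i+m_j(1+\|x_i-x_j\|).\tag{21}$$

*Then there is a convex $C^\infty$ function $F$, with bounded gradient and Hessian, such that $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$ for all $k$.*

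**Proof:** Let

$$\Theta(x)=\vartheta(l_1(x))+\vartheta(l_2(x)),\qquad\vartheta(r)=\int_r^\infty(u-r)\psi(u)\,du,$$

where $\psi$ is smooth, positive and rapidly decreasing. Then $\Theta\ge0$ has bounded gradient and a bounded, positive definite Hessian. The values of $\psi$ on a bounded interval affect $\Theta$ and $\nabla\Theta$ at only finitely many $x_k$. We may therefore choose $\psi$ so small that

$$\Theta(x_k)+\|\nabla\Theta(x_k)\|\le m_k/2\quad\text{for all }k.$$

The modified data $f_k'=f_k-\Theta(x_k)$ and $g_k'=g_k-\nabla\Theta(x_k)$ satisfy

$$E_{ij}'\ge E_{ij}/2,\qquad\|g_i'-g_j'\|^2\le(2/c+1)E_{ij}.$$

Put $M'=4/c+2$ and

$$p_j(z)=f_j'+g_j'^T(z-x_j)+\frac{\|g_j'\|^2}{2M'},\qquad z_i=x_i-\frac{g_i'}{M'}.$$

For $j\ne i$,

$$p_i(z_i)-p_j(z_i)=E_{ij}'-\frac{\|g_i'-g_j'\|^2}{2M'}\ge\frac{m_i}4.$$

Thus $\sup_jp_j$ is a finite, Lipschitz convex function that equals $p_i$ near $z_i$. Its Moreau envelope

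$$F_0(x)=\min_z\Big\{\sup_jp_j(z)+\frac{M'}2\|x-z\|^2\Big\}$$

is convex and has a bounded, $M'$-Lipschitz gradient. Near $x_i$ the minimum is attained at $z=x-g_i'/M'$, so there $F_0(x)=f_i'+g_i'^T(x-x_i)$.

Take a locally finite smooth partition of unity $\{\psi_i\}_{i\ge1}$ with compact supports. Let $F_i$ be a mollification of $F_0$ by an even kernel, and put $\tilde F=\sum\psi_iF_i$. Each $F_i$ satisfies $0\preceq\nabla^2F_i\preceq M'I$. Since the derivatives of $\sum\psi_i$ vanish, the differences

$$\nabla\tilde F-\sum\psi_i\nabla F_i,\qquad\nabla^2\tilde F-\sum\psi_i\nabla^2F_i$$

are sums whose $i$th terms involve only $F_i-F_0$, its gradient, and derivatives of $\psi_i$.

Choose the radius of the $i$th kernel so small that these terms have norm at most $2^{-i}\min\{1,\lambda_{\min}(\nabla^2\Theta)\}$ on $\operatorname{supp}\psi_i$. We may also require $F_i=F_0$ near each of the finitely many $x_k$ in that support, because $F_0$ is affine there. Then $F=\tilde F+\Theta$ has all the stated properties. □

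**Theorem 3.** *Every rule satisfying Assumption F fails.*

**Proof:** Take the sequence of Lemma 7, and define

$$x_1=0,\qquad x_{k+1}=x_k+s_k,\qquad f_1=0,\qquad f_{k+1}=f_k-(1-\theta)\delta_k.$$

Since $1-\theta\ge c_2\ge c_1$ and $0<\rho_k\le c_2$, these data satisfy the strong Wolfe conditions. By (a), $f_k$ decreases to a finite limit $f_\infty$. By (b) and (c), the gradients are bounded and $\|g_k\|\ge1$. By (d), the forms $x^{(2)}\pm\alpha x^{(1)}$ tend to $+\infty$ along $x_k$ for small $\alpha>0$.

It remains to verify (21). We have

$$\frac{g_j^Ts_k}{G_j}=-\frac{\delta_k}{G_k}+(\zeta_j-\zeta_k)S_k=-\frac{\rho_k\delta_k}{G_{k+1}}+(\zeta_j-\zeta_{k+1})S_k.$$

Therefore

$$E_{ij}=\sum_{k=j}^{i-1}\Big[\delta_k\Big(\frac{G_j}{G_k}-1+\theta\Big)+G_j(\zeta_k-\zeta_j)S_k\Big]\qquad(i>j),$$

$$E_{ij}=\sum_{k=i}^{j-1}\Big[\delta_k\Big(1-\theta-\frac{\rho_kG_j}{G_{k+1}}\Big)+G_j(\zeta_j-\zeta_{k+1})S_k\Big]\qquad(i<j).$$

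By (a) and (b), every coefficient of $\delta_k$ is at least $\theta/2$. By (c), the other terms are nonnegative. Hence

$$E_{ij}\ge\frac\theta2\Sigma_{ij},\qquad\Sigma_{ij}:=\sum_{\min\{i,j\}\le k<\max\{i,j\}}\delta_k.$$

Property (b) gives $(G_i-G_j)^2\le C\Sigma_{ij}$. Property (c) and the Cauchy-Schwarz inequality give $(\zeta_i-\zeta_j)^2\le C\Sigma_{ij}$. Since $g_k=G_k(1,\zeta_k)^T$ with bounded factors, the first inequality in (21) follows.

The sum $\Sigma_{ij}$ contains a step adjacent to $x_i$ and a step adjacent to $x_j$. Thus $E_{ij}$ has a positive lower bound depending only on $i$, and another depending only on $j$. For $i>j$ we also have

$$E_{ij}\ge\frac\theta2\delta_j+(\zeta_{j+1}-\zeta_j)\sum_{k=j+1}^{i-1}S_k.$$

Together with (d), this shows that $\inf_{i\ne j}E_{ij}/\|x_i-x_j\|>0$ for each $j$. So the second inequality in (21) holds for suitable $m_k$.

Let $F$ be the function given by Lemma 8. Its Hessian is bounded and $\|\nabla F(x_k)\|\ge1$, so a gradient step of fixed small length from $x_k$ decreases $F$ by a fixed positive amount. Hence $\inf F<f_\infty$. Choose $f_*\in(\inf F,f_\infty)$. Let $\Xi$ be a smooth nondecreasing convex function that is constant on $(-\infty,f_*]$ and is the identity on $[f_\infty,\infty)$.

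Then $f=\Xi\circ F$ is smooth and convex, attains its minimum, and has bounded Hessian. It agrees with $F$ near every $x_k$, so our sequence is a run of the method on $f$. A linear change of variables makes $H_1=I$ and keeps the gradients bounded away from zero. For $n>2$, add variables on which $f$ does not depend. □

## 6. The admissible sizing rules

**Theorem 4.** *The rule $w(t)=t^{1-p}$ is admissible if $0\le p\le1$, and fails for every other real $p$.*

**Proof:** For $0\le p\le1$, Assumption W holds with $q=0$ and $\sigma_j=2^{-j/2}$. Otherwise take $\eta_j=j^{-2}$ and

$$A_j=2^{j/(p-1)}\quad(p>1),\qquad A_j=j^42^{-j}\quad(p<0).$$

The quantity $2^jw(A_j)\eta_j$ equals $j^{-2}$ in the first case and $j^2A_j^{|p|}$ in the second, so it tends to zero. The other two conditions in (15) also hold for large $j$. Apply Theorems 1 and 3. □

The same two theorems determine the boundaries on a finer scale. Part (a) below concerns the DW end and part (b) the BFGS end.

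**Theorem 5.** *Let $w$ be positive and continuous, and let it satisfy (9) for some $c_3$ and $q$.*

(a) *Suppose that $\inf_{0<t\le1}w(t)/t>0$ and that $w(t)\ln t$ is nonincreasing for large $t$. Then $w$ is admissible if*

$$\int_1^\infty\frac{\sqrt{w(t)}}t\,dt=\infty,$$

*and fails otherwise.*

(b) *Suppose that $\inf_{t\ge1}w(t)>0$ and that $w(t)/t$ is nondecreasing on $(0,1]$. Then $w$ is admissible if*

$$\int_0^1\frac{w(t)}{t^2}\,dt=\infty,$$

*and fails otherwise.*

**Proof:** (a) Put $W(L)=L\,w(\exp L)$. For large $L$, the function $L/W(L)^3$ is continuous and increases to infinity. Hence, for large $j$, we can define an increasing sequence $L_j\to\infty$ by

$$L_j=4^jW(L_j)^3.$$

Since $W$ is eventually nonincreasing, $L_{j+1}\le4L_j$. Put

$$\eta_j=2^jW(L_j)^2=\sqrt{L_jW(L_j)}=(L_j^2/2^j)^{1/3},\qquad I_j=\int_{L_j}^{L_{j+1}}\sqrt{W(L)/L}\,dL.$$

The integral in (a) is finite exactly when $\sum I_j$ is. Monotonicity of $W$ gives

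$$2\eta_{j+1}\Big(1-\sqrt{L_j/L_{j+1}}\Big)\le I_j\le2\eta_j.$$

If $L_{j+1}\ge2^{1/4}L_j$, then $\eta_{j+1}\le CI_j$. Otherwise $\eta_{j+1}\le2^{-1/6}\eta_j$. In both cases

$$\eta_{j+1}\le2^{-1/6}\eta_j+CI_j.$$

Thus $\sum\eta_j$ and $\sum I_j$ converge or diverge together.

If they diverge, take $\sigma_j=\min\{W(L_j),2^{-j/2}\}$. This sequence is nonincreasing, and $\sum2^j\sigma_j^2=\sum\min\{\eta_j,1\}=\infty$. After enlarging $c_3$, condition (10) holds because $w(t)/t$ is bounded away from zero on $(0,16]$. Condition (11) holds because $4^j\sigma_j^3\le L_j$ and $W$ is positive, continuous and eventually nonincreasing. Theorem 1 applies.

If they converge, take $A_j=\exp L_j$. Then $\eta_{j+1}\le2\eta_j$, and for large $j$

$$2^jA_j\eta_j^2=\frac{A_jL_j^2}{\eta_j}\ge1,\qquad2^jw(A_j)\eta_j=1,\qquad2^j\eta_j^3=L_j^2.$$

Theorem 3 applies.

(b) Write $\tau(t)=w(t)/t$. By monotonicity, the integral is finite exactly when $\sum\tau(2^{-j})$ is. If it is infinite, Assumption W holds with $\sigma_j^2=2^{-j}\tau(2^{-j})/\tau(1)$ and a larger $c_3$. If it is finite, take

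$$\eta_j=\max\{\tau(2^{-j/2}),\,2^{-j/4}\},\qquad A_j=2^{-j}\eta_j^{-2}\le2^{-j/2}.$$

The sequence $\eta_j$ is nonincreasing and summable. Also $2^jA_j\eta_j^2=1$, $2^jw(A_j)\eta_j=\tau(A_j)/\eta_j\le1$ and $2^j\eta_j^3\ge1$. So Assumption F holds. □

**Corollary 1.** *The rule $w(t)=[\ln(2+t)]^{-r}$ is admissible for $0\le r\le2$ and fails for $r>2$.*

**Proof:** For $r\le1$, use Theorem 1 with $\sigma_j=2^{-j/2}$. For $r>1$, use Theorem 5(a). □

Fletcher [5] proposed using BFGS when $a_k\le b_k$ and DFP otherwise. This is the rule with $w(t)=t$ for $t\le1$ and $w(t)=0$ for $t>1$. Taking $A_j=2$ and $\eta_j=j^{-2}$ in Theorem 3 gives the following result.

**Corollary 2.** *Fletcher's switching rule, combined with strong Wolfe steps, fails.*

Like the theorem of [9], these results concern all steps allowed by the Wolfe conditions, rather than a particular line search procedure. Our counterexamples have unbounded level sets. We have not determined whether an exponent outside $[0,1]$ can give a nonconvergent run on a convex function with bounded level sets, or on a uniformly convex function of three or more variables.
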